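# Osculating Spaces and Optimal Estimation in the Constrained Multiplicative Intensity Model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $N=(N_1,\dots,N_k)$ be a counting process on $[0,1]$ whose components have intensities

$$\lambda_i(t)=\alpha_i(t)Z_i(t). \tag{1.1}$$

The exposures $Z_i$ are observed and are of order $n$. The function $\alpha$ is unknown, and the object is to estimate $A(t)=\int_0^t\alpha(v)\,dv$. The standard estimate (Aalen, 1978) is

$$\hat A_i(t)=\int_0^t Z_i^{-1}I\{Z_i>0\}\,dN_i. \tag{1.2}$$

Millar (1988), working with $k=1$, proved that $\hat A$ is locally asymptotically minimax (LAM) and efficient in the sense of a convolution theorem. His theorems require the parameter to be *radial*: a dense set of linear perturbations must stay in the model. He asked when a constraint on $\alpha$ costs $\hat A$ its efficiency, and showed that monotonicity does not, at hazards whose derivative is bounded away from zero.

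This paper answers the question for constraints of the form

$$\alpha(t)=\mu(\theta(t)), \tag{1.3}$$

where $\mu$ parametrizes a known smooth surface in $R^k$, and $\theta$ is an unknown Hölder function of known exponent $s$. Cox's model for $k$ groups with time-dependent coefficients is an example. If the surface has dimension less than $k$, no point is radial.

The usual information calculation projects onto the tangent space of the surface, and so always promises an improvement on $\hat A$. We show that the exact bound is obtained instead by projecting onto the *osculating space of order*

$$p=\max\{1,\lfloor 1/(2s)\rfloor\}, \tag{1.4}$$

that is, the span of the derivatives of $\mu$ of orders $1,\dots,p$. We prove the lower bound and construct an estimate that attains it. The assumptions are that the likelihood has Aalen's form, that $Z/n$ is bounded and has a positive continuous limit, and that the osculating space has constant dimension. The neighborhoods in the LAM theorem have radius of order $n^{-1/\max(p,2)}$.

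Thus the optimal rate is $n^{-1/2}$ for every $s$, while the optimal covariance is a step function of $s$, with possible jumps at $1/4,1/6,1/8,\dots$. The Aalen estimate is LAM for all losses exactly when the osculating space is all of $R^k$. In Cox's model with $k\ge3$ dose levels, this happens exactly when $s\le 1/(2k-2)$. Away from the jump points, the bound also holds at a generic *fixed* parameter, so it is not an effect of the choice of neighborhoods.

Tangent space bounds for counting process models are developed in Greenwood and Wefelmeyer (1990) and in Andersen et al. (1993, Ch. VIII). Linear constraints lead to the weighted least squares estimates of Huffer and McKeague (1991). Martinussen, Scheike and Skovgaard (2002) give efficient estimates in Cox's model with smooth time-dependent coefficients.

It is known that information bounds need not be attainable (Ritov and Bickel, 1990; Robins and Ritov, 1997). The exponent $1/4$ is familiar from the estimation of nonlinear functionals, where the *rate* deteriorates below it (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). Orthogonality to higher derivatives has been used to reduce bias by Waterman and Lindsay (1996) and by Mackey, Syrgkanis and Zadik (2018). What appears to be new here is the exact bound in the range where the rate survives but the information bound fails, and with it the necessity of each successive order of projection.

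Section 2 states the LAM theorem and proves the lower bound. Section 3 constructs the estimate and gives further optimality properties. Sections 4 and 5 contain examples and complements, and section 6 the remaining proofs.

## 2. The LAM bound.

Let $\Theta\subset R^m$ be open, and let $\mu:\Theta\to(0,\infty)^k$ be a $C^\infty$ embedding. Fix a compact convex set $K\subset\Theta$ with non-empty interior. Let $\mathcal C$ be the set of continuous maps $\theta:[0,1]\to K$, and put

$$\alpha_\theta=\mu\circ\theta,\qquad A_\theta(t)=\int_0^t\alpha_\theta,\qquad [\theta]_s=\sup_{t\ne v}\frac{|\theta(t)-\theta(v)|}{|t-v|^s}.$$

Write $L_\infty$ for the bounded $R^k$-valued functions on $[0,1]$, and $\|\cdot\|$ for the supremum norm.

At stage $n$ there is a filtration $\{\mathcal F_{nt}\}$, and $\mathcal F_{n1}$ represents the data. Under $P^n_\theta$, $\theta\in\mathcal C$, the counting process $N_n$ has no simultaneous jumps and has intensities (1.1), with $\alpha=\alpha_\theta$ and $Z_n$ predictable. We often drop the subscript $n$. Put

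$$\Lambda_t(\alpha)=\exp\sum_i\Big\{\int_0^t\log\alpha_i\,dN_i-\int_0^t\alpha_iZ_i\,dv\Big\}.$$

There are two assumptions on the model.

**(2.1)** $0\le Z_{ni}\le n$, and on $\mathcal F_{nt}$ one has $dP^n_\theta/dP^n_{\theta'}=\Lambda_t(\alpha_\theta)/\Lambda_t(\alpha_{\theta'})$.

**(2.2)** For each $\theta\in\mathcal C$ there is a continuous $q_\theta:[0,1]\to(0,1]^k$ such that $\|Z_n/n-q_\theta\|\to0$ in $P^n_{\theta_n}$ probability whenever $\theta_n\to\theta$ uniformly.

The exposure may depend on the past of $N$. No product structure is assumed.

For $y\in\Theta$ and $r\ge1$, the osculating space of order $r$ is

$$O_r(y)=\operatorname{span}\{\partial^\gamma\mu(y):1\le|\gamma|\le r\}.$$

In particular $O_1$ is the tangent space. The third assumption concerns the order $r$ in use, which is the $p$ of (1.4) unless stated otherwise.

**(2.3)** The dimension of $O_r(y)$ does not depend on $y\in\Theta$.

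For $w\in(0,\infty)^k$, let $\Pi_r(y,w)$ be the projection onto $O_r(y)$ that is orthogonal for the inner product $\sum_i x_ix_i'w_i/\mu_i(y)$. By (2.3) it is smooth in $(y,w)$. Let $X^r_\theta$ be the continuous centered Gaussian martingale with covariance matrix

$$\int_0^t\Pi\,\Sigma\,\Pi^{T}dv,\qquad \Pi=\Pi_r(\theta(v),q_\theta(v)),\quad \Sigma=\operatorname{diag}\big(\alpha_{\theta i}(v)/q_{\theta i}(v)\big). \tag{2.4}$$

Let $l$ be a bounded, non-negative, uniformly continuous loss on $L_\infty$. Assume that its sublevel sets are convex, symmetric, and closed under pointwise convergence. Examples are $\|x\|\wedge1$ and $|x_i(t)|\wedge1$. An estimate $T$ is an observable process with bounded paths, and its risk is

$$\rho_n(T,\theta)=E^n_\theta\,l\{n^{1/2}(T-A_\theta)\}.$$

Inner expectations are used where necessary. Since the $P^n_\theta$ are equivalent, measurable minorants can be chosen independently of $\theta$.

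Fix $s\in(0,1]$, and fix $\theta_0\in\mathcal C$ with $[\theta_0]_s<\infty$ and with values in the interior of $K$. Define

$$D_r(n,c)=\{\theta\in\mathcal C:\ [\theta-\theta_0]_s\le c,\ \ \|A_\theta-A_{\theta_0}\|\le c\,n^{-1/\max(r,2)}\}. \tag{2.5}$$

For $r\le2$ the second condition is the one used by Millar. Call $s$ *critical* if it is one of $1/4,1/6,1/8,\dots$.

**THEOREM 2.1. (LAM)** Assume (2.1)–(2.3), with $p$ given by (1.4) and $\theta_0$ as above. Then

$$\lim_{c\uparrow\infty}\liminf_n\inf_T\sup_{\theta\in D_p(n,c)}\rho_n(T,\theta)=E\,l(X^p_{\theta_0}).$$

The estimate $\hat T_n$ of section 3, which depends on neither $\theta_0$ nor $l$, satisfies for every $c>0$

$$\lim_n\sup_{\theta\in D_p(n,c)}\rho_n(\hat T_n,\theta)=E\,l(X^p_{\theta_0}).$$

If $s$ is not critical, the first $c$ in (2.5) may be replaced by any fixed positive number.

**Corollary 2.1.** Under these hypotheses, $\hat A_n$ attains the bound of Theorem 2.1 for every loss $l$ if and only if $O_p=R^k$.

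Attainment and the corollary are proved in section 6. The lower bound is the case $r=p$ of the next result.

**Proposition 2.1.** Let $r=1$, or let $r\ge2$ and $2rs\le1$. Assume (2.1)–(2.3) for this $r$. Then

$$\lim_{c\uparrow\infty}\liminf_n\inf_T\sup_{\theta\in D_r(n,c)}\rho_n(T,\theta)\ge E\,l(X^r_{\theta_0}).$$

If $r=1$ or $2rs<1$, the supremum may be further restricted by $\|\theta-\theta_0\|+[\theta-\theta_0]_s\le\varepsilon$, for any fixed $\varepsilon>0$.

The proof adds a small, rapid, random oscillation to $\theta_0$. Changing a moment of order $r$ of the oscillation moves the mean intensity along a derivative of $\mu$ of order $r$. When the oscillation is faster than the arrival of the points, that move is all the data reveal about the change. Priors built from independent bumps are standard in the work on functionals cited above; for the use of prescribed moments, see Lepski, Nemirovski and Spokoiny (1999).

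We use the Hájek–Le Cam theorems in the following form (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). Let $H_0$ be a dense linear subspace of a Hilbert space $H$, and let $Q^n_h$, $h\in H_0$, be probabilities. Suppose that:

(i) under $Q_0^n$, $\log dQ^n_h/dQ^n_0=\Delta_n(h)-\frac12|h|_H^2+o_P(1)$, and the finite dimensional laws of $\Delta_n$ converge to those of the isonormal process;

(ii) parameters $\bar A_n(h)\in L_\infty$ satisfy $n^{1/2}(\bar A_n(h)-\bar A_n(0))\to\tau h$, with $\tau$ bounded and linear;

(iii) $X$ is a tight centered Gaussian element of $L_\infty$ with covariance operator $\tau\tau^*$.

Then every sequence of estimates satisfies

$$\sup_{G\subset H_0\text{ finite}}\ \liminf_n\ \max_{h\in G}\int l\{n^{1/2}(T_n-\bar A_n(h))\}\,dQ^n_h\ge E\,l(X). \tag{2.6}$$

Moreover, if $n^{1/2}(T_n-\bar A_n(h))$ has the same tight limit law under $Q^n_h$ for all $h$, then the law of $X$ is a convolution factor of that limit.

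**Proof of Proposition 2.1.** By a diagonal argument, it suffices to prove the bound with $c$ replaced by an arbitrary sequence $c_n\to\infty$. Write $\alpha_0=\alpha_{\theta_0}$ and $q=q_{\theta_0}$.

Let $H$ consist of the square integrable $h$ with $h(t)\in O_r(\theta_0(t))$ a.e., normed by

$$|h|_H^2=\sum_i\int_0^1h_i^2\,q_i/\alpha_{0i}\,dt .$$

Let $H_0$ consist of the functions

$$h(t)=\sum_{1\le|\gamma|\le r}u_\gamma(t)\,\partial^\gamma\mu(\theta_0(t))/\gamma!,\qquad u_\gamma\in C^1[0,1]. \tag{2.7}$$

An element of $H$ orthogonal to $H_0$ is, at almost every $t$, orthogonal to $O_r(\theta_0(t))$. So it vanishes, and $H_0$ is dense.

Put $\tau h(t)=\int_0^th$. For $x\in R^k$, the functional $h\mapsto x\cdot\tau h(t)$ is represented in $H$ by $I_{[0,t]}\Pi\Sigma x$. Since $\Pi\Sigma=\Sigma\Pi^T$, condition (iii) holds with $X=X^r_{\theta_0}$.

Fix a representation (2.7) for each $h\in H_0$, using the zero representation for $h=0$. Let $u=(u_\gamma)_{|\gamma|=1}$, a function with values in $R^m$. Constants below may depend on $h$.

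*Step 1: the priors.* Choose $b=b_n\to\infty$ with $b^2=o(c_n)$ and $b\le\log n$. Put

$$d=\lceil bn\rceil,\qquad \delta=b\,n^{-1/(2r)}\ \text{ if }r\ge2,\qquad \delta=0\ \text{ if }r=1.$$

Let $t_j=j/d$ and $I_j=(t_{j-1},t_j]$. On the closure of $I_j$ define

$$\psi(t)=\min\{1,\ bd(t-t_{j-1}),\ bd(t_j-t)\}.$$

Then $\psi$ is continuous on $[0,1]$, and $\psi=1$ outside a set of measure $2/b$.

Let $\nu$ be the uniform law on $[-1,1]^m$. Monomials are linearly independent in $L^2(\nu)$, so there are polynomials $g_\gamma$ with

$$\int g_\gamma(\xi)\,\xi^{\gamma'}\nu(d\xi)=I\{\gamma=\gamma'\},\qquad 0\le|\gamma|,|\gamma'|\le r. \tag{2.8}$$

Set

$$G_j(\xi)=n^{-1/2}\sum_{2\le|\gamma|\le r}\delta^{-|\gamma|}u_\gamma(t_j)g_\gamma(\xi).$$

This is zero if $r=1$. Otherwise $\int G_j\,d\nu=0$ and $|G_j|\le Cn^{-1/2}\delta^{-r}=Cb^{-r}$. For large $n$ we may therefore draw independent $\xi_1,\dots,\xi_d$ with laws $(1+G_j)\,d\nu$. Let $\pi_h$ be the law of

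$$\theta(t)=\theta_0(t)+n^{-1/2}u(t)+\delta\psi(t)\xi_j,\qquad t\in I_j, \tag{2.9}$$

and put $Q^n_h=\int P^n_\theta\,\pi_h(d\theta)$.

Uniformly on the support of $\pi_h$ we have $\|\theta-\theta_0\|\to0$, so $\theta\in\mathcal C$ for large $n$. The last term in (2.9) is bounded by $C\delta$ and has Lipschitz constant at most $C\delta bd$. Hence

$$[\theta-\theta_0]_s\le Cn^{-1/2}+C\delta(bd)^s. \tag{2.10}$$

For $r\ge2$ the last term is at most $Cb^2n^{s-1/(2r)}$. Thus (2.10) is $o(c_n)$ in all cases, and is $o(1)$ if $r=1$ or $2rs<1$.

*Step 2: an expansion.* Let $\phi(y,z)$ be smooth near the box $\{|y|_\infty\le\delta,\ 0\le z\le n^{-1/2}\}$. Let $|\phi|_*$ be the largest absolute value, on the box, of $\phi$ and its derivatives of order at most $r+1$. For a given cell $I_j$, define

$$S_h\phi=\int\phi(\delta\xi,n^{-1/2})(1+G_j)\,d\nu,\qquad S_0\phi=\int\phi(\delta\xi,0)\,d\nu.$$

Then

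$$n^{1/2}(S_h-S_0)\phi=\partial_z\phi(0,0)+\sum_{2\le|\gamma|\le r}\frac{u_\gamma(t_j)}{\gamma!}\,\partial_y^\gamma\phi(0,0)+O\big((\delta+n^{-1/2})|\phi|_*\big). \tag{2.11}$$

Indeed, the part not containing $G_j$ gives the first term by the mean value theorem. In the part containing $G_j$, expand in $y$ to order $r$ and use (2.8). The Taylor remainder contributes at most $C\delta^{r+1}\delta^{-r}|\phi|_*$, and replacing $z=n^{-1/2}$ by $0$ costs at most $Cn^{-1/2}|\phi|_*$. In particular,

$$|n^{1/2}(S_h-S_0)\phi|\le C|\phi|_*,\qquad (S_h-S_0)1=0. \tag{2.12}$$

For $t\in I_j$ put $e_t(y,z)=\mu(\theta_0(t)+zu(t)+\psi(t)y)$. Then $|e_t|_*\le C$. By (2.7) and (2.11),

$$n^{1/2}(S_h-S_0)e_t=h(t)+o(1)\quad\text{uniformly on }\{\psi=1\}. \tag{2.13}$$

*Step 3: the target.* Let $\bar A_n(h)=\int A_\theta\,\pi_h(d\theta)$. Its derivative at $t$ is $S_he_t$, and that of $\bar A_n(0)$ is $S_0e_t$. So (2.12) and (2.13) give (ii).

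Under $\pi_h$, the cells make independent contributions to $A_\theta$, each within $C\delta/d$ of its mean. Kolmogorov's inequality gives

$$\|A_\theta-\bar A_n(h)\|=O_P(\delta d^{-1/2})=o_P(n^{-1/2}). \tag{2.14}$$

Since $\int\xi\,d\nu=0$, we also have $\|\bar A_n(0)-A_{\theta_0}\|\le C\delta^2$. Together with (ii) and (2.10), this yields

$$\pi_h\{D_r(n,c_n)\}\to1. \tag{2.15}$$

*Step 4: the intensity under the mixture.* The process $\ell_t=\Lambda_t(\alpha_\theta)/\Lambda_t(\alpha_0)$ solves

$$d\ell_t=\ell_{t-}\sum_i(\alpha_{\theta i}/\alpha_{0i}-1)(dN_i-\alpha_{0i}Z_i\,dt).$$

Integrate this equation against $\pi_h$. The density process of $Q^n_h$ then solves the same equation, with $\alpha_\theta$ replaced by the predictable process

$$\bar\alpha^h(t)=\int\alpha_\theta(t)\ell_{t-}\,d\pi_h\Big/\int\ell_{t-}\,d\pi_h .$$

Consequently $dQ^n_h/dQ^n_0=\Lambda_1(\bar\alpha^h)/\Lambda_1(\bar\alpha^0)$. By Girsanov's theorem, $N_i$ has intensity $\bar\alpha^0_iZ_i$ under $Q^n_0$. The coordinates of $\bar\alpha^h$ are bounded above and away from zero, and $\|\bar\alpha^0-\alpha_0\|\le C\delta$.

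Both the likelihood and the prior factor over cells, so the earlier cells cancel in $\bar\alpha^h(t)$. For $t\in I_j$ we get $\bar\alpha^h(t)=S_h(e_tf_t)/S_hf_t$, where

$$\log f_t(y,z)=\sum_i\int_{(t_{j-1},t)}\Big\{\log\frac{e_{v,i}(y,z)}{\alpha_{0i}(v)}\,dN_i(v)-\big(e_{v,i}(y,z)-\alpha_{0i}(v)\big)Z_i(v)\,dv\Big\}.$$

Put $h_n=n^{1/2}(\bar\alpha^h-\bar\alpha^0)$. Then

$$h_n(t)=\frac{n^{1/2}(S_h-S_0)(e_tf_t)-\bar\alpha^0(t)\,n^{1/2}(S_h-S_0)f_t}{S_hf_t}. \tag{2.16}$$

Let $Y_t$ be the total number of points in $(t_{j-1},t)$. Since $Z_i\le n$ and $n/d\le1/b$,

$$|\log f_t|_*\le C(Y_t+1/b).$$

It follows from (2.12) and (2.16) that $|h_n(t)|\le Ce^{CY_t}$.

If $Y_t=0$, then $|f_t-1|_*\le C/b$. So (2.12), (2.13) and (2.16) give $h_n(t)=h(t)+o(1)$, uniformly on $\{Y_t=0,\ \psi(t)=1\}$.

The total intensity is at most $Cn$. Thus under $Q^n_0$ the event $Y_t>0$ has probability at most $C/b$, and each exponential moment of $Y_t$ is bounded uniformly in $n$ and $t$. Therefore

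$$E_{Q^n_0}\int_0^1|h_n-h|^4\,dt\to0. \tag{2.17}$$

*Step 5: asymptotic normality.* Put $\eta_i=h_{ni}/\bar\alpha^0_i$ and $dM_i=dN_i-\bar\alpha^0_iZ_i\,dt$. The ratio $1+n^{-1/2}\eta_i=\bar\alpha^h_i/\bar\alpha^0_i$ is bounded away from zero, so

$$\log\frac{dQ^n_h}{dQ^n_0}=\sum_i\Big\{n^{-1/2}\!\int\eta_i\,dM_i-\frac1{2n}\int\eta_i^2\,dN_i+O\Big(n^{-3/2}\!\int|\eta_i|^3dN_i\Big)\Big\}.$$

By (2.17) the last term has expectation $O(n^{-1/2})$. Also by (2.17), replacing $\eta_i$ by $h_i/\alpha_{0i}$ changes the first term by $o(1)$ in $L^2$ and the second by $o(1)$ in $L^1$.

The support of $\pi_0$ shrinks uniformly to $\theta_0$, so (2.2) gives $\|Z_n/n-q\|\to0$ in $Q^n_0$ probability. The quadratic terms therefore sum to $-\frac12|h|_H^2+o_P(1)$. Rebolledo's central limit theorem (Andersen et al., 1993, Theorem II.5.1) then gives (i), with

$$\Delta_n(h)=n^{-1/2}\sum_i\int(h_i/\alpha_{0i})\,dM_i .$$

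Finally, $l$ is bounded and uniformly continuous. By (2.14) and (2.15), for each $h$ and each sequence $T_n$,

$$\int l\{n^{1/2}(T_n-\bar A_n(h))\}\,dQ^n_h\le\sup_{\theta\in D_r(n,c_n)}\rho_n(T_n,\theta)+o(1).$$

Now (2.6) gives the bound. The last assertion of the proposition follows from (2.10). ∎

## 3. An efficient estimate.

The estimate is built from the averages of $\alpha$ over short cells. These averages lie off the surface, but very close to its osculating spaces. We choose a smooth map $F$ that nearly fixes all such averages and has derivative $\Pi_p$ on the surface. We then estimate $F$ of each average almost without bias.

By the tubular neighborhood theorem, there are an open set $U\supset\mu(\Theta)$ and a smooth map $\vartheta:U\to\Theta$ with $\vartheta(\mu(y))=y$. Let $\chi$ be smooth, compactly supported in $U$, and equal to 1 near $\mu(K)$. Define

$$F(x,w)=\chi(x)\big\{\mu(\vartheta(x))+\Pi_p(\vartheta(x),w)\,[x-\mu(\vartheta(x))]\big\}. \tag{3.1}$$

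With $\iota=\sqrt{-1}$, write its Fourier representation as $F(x,w)=\int e^{\iota u\cdot x}\tilde F(u,w)\,du$.

Since $2s(p+1)>1$, we can choose $a$ with

$$\max\Big\{\frac12,\ \frac1{2s(p+1)}\Big\}<a<1. \tag{3.2}$$

From now on let $d=\lfloor n^a\rfloor$, $t_j=j/d$ and $I_j=(t_{j-1},t_j]$. Put $R=(n/d)^{1/2}$ and $w_j=Z_n(t_{j-1})/n$, and define

$$\hat F_j=\int_{|u|\le R}\ \prod_{t\in I_j}\big\{1+\iota\,d\,u\cdot\Delta\hat A_n(t)\big\}\ \tilde F(u,w_j)\,du. \tag{3.3}$$

This is real by conjugate symmetry. If a coordinate of $w_j$ vanishes, set $\hat F_j=0$. The estimate $\hat T_n$ is the continuous function that starts at 0 and has slope $\hat F_j$ on $I_j$.

The product in (3.3) is a product limit estimate with an imaginary argument. Its bias is controlled by the martingale identity behind the Kaplan–Meier estimate (Gill and Johansen, 1990). Unbiased estimation of a truncated Fourier integral was used in Gaussian shift models by Zhou and Li (2019).

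Let $\mathcal C(s,L)=\{\theta\in\mathcal C:[\theta]_s\le L\}$, where $L>0$. This set is compact in the uniform metric.

**Proposition 3.1: limit law.** Assume (2.1)–(2.3). If $\theta_n\to\theta$ in $\mathcal C(s,L)$, then under $P^n_{\theta_n}$

$$n^{1/2}(\hat T_n-A_{\theta_n})\Rightarrow X^p_\theta\quad\text{in }L_\infty .$$

Call $T_n$ *regular* at $\theta_0$ if $n^{1/2}(T_n-A_{\theta_n})$ has one and the same tight limit law under $P^n_{\theta_n}$, for every $c$ and every sequence $\theta_n\in D_p(n,c)$. This is stronger than regularity along smooth parametric paths. Both $\hat A_n$ and $\hat T_n$ have the property.

**Proposition 3.2: convolution.** Under the hypotheses of Theorem 2.1, the limit law of a regular estimate is the law of $X^p_{\theta_0}+Y$, with $Y$ independent of $X^p_{\theta_0}$. For $\hat T_n$ one has $Y=0$.

The next result involves neither shrinking neighborhoods nor regularity.

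**Proposition 3.3: global and pointwise bounds.** Assume (2.1)–(2.3), and suppose that $s$ is not critical. Then

$$\lim_n\inf_T\sup_{\theta\in\mathcal C(s,L)}\rho_n(T,\theta)=\max_{\theta\in\mathcal C(s,L)}E\,l(X^p_\theta),$$

and $\hat T_n$ attains this value. Moreover, for any sequence of estimates $T_n$,

$$\limsup_n\rho_n(T_n,\theta)\ge E\,l(X^p_\theta)$$

for all $\theta$ outside a set of first category in $\mathcal C(s,L)$.

**Remark 3.1.** The LAM and convolution results carry over to the survival functions $e^{-A}$, taken coordinatewise. The estimate is $e^{-\hat T_n}$ and the limit is $-e^{-A_{\theta_0}}X^p_{\theta_0}$. For attainment, use the delta method. For the lower bound, use the same mixtures with parameters $e^{-\bar A_n(h)}$.

## 4. Examples of constraints.

Divide $n$ independent subjects into $k$ groups, with proportions tending to positive limits $\varpi_i$. In group $i$ the lifetimes have hazard $\alpha_i$. They are independently censored by times whose survival function $\bar G_i$ is continuous, free of $\theta$, and positive at 1. Observation ends at time 1, and $Z_i$ is the number at risk.

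Then (2.1) holds. The Dvoretzky–Kiefer–Wolfowitz inequality gives (2.2), with $q_{\theta i}=\varpi_i\bar G_ie^{-A_{\theta i}}$. The estimate $\hat T_n$ does not use the $\bar G_i$, and the lower bound holds even if they are known.

**Example 4.1: Cox's model with a time-dependent dose effect.** Let the groups receive distinct doses $z_1,\dots,z_k$, where $k\ge3$, and suppose that

$$\alpha_i(t)=\exp\{\theta_1(t)+z_i\theta_2(t)\}.$$

Differentiation shows that $O_p(y)$ consists of the vectors $(\mu_i(y)P(z_i))_{i\le k}$, with $P$ a polynomial of degree at most $p$. Its dimension is $\min(p+1,k)$, so (2.3) holds.

Thus, at smoothness $s$, the exact bound for a log hazard *linear* in the dose equals the classical information bound for a log hazard that is a *polynomial of degree $p$* in the dose. By Corollary 2.1, the separate Nelson–Aalen estimates, which ignore the model, are LAM for all losses if and only if

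$$s\le\frac1{2(k-1)}.$$

For a numerical case, take five equally spaced doses, equal group sizes and censoring laws, and a parameter with $\theta_2\equiv0$. Then $\Pi_p$ is the hat matrix of ordinary polynomial regression. The table gives the optimal asymptotic variance for the cumulative hazard at the second dose, relative to that of $\hat A$.

| Smoothness | Osculating dimension | Variance ratio |
|---|---|---|
| $1/4<s\le1$ | 2 | $21/70$ |
| $1/6<s\le1/4$ | 3 | $26/70$ |
| $1/8<s\le1/6$ | 4 | $54/70$ |
| $0<s\le1/8$ | 5 | $1$ |

The tangent space calculation gives $21/70$ in every row.

**Example 4.2: two factors without interaction.** Let the four groups of a $2\times2$ design satisfy

$$\alpha_{00}(t)\,\alpha_{11}(t)=\alpha_{01}(t)\,\alpha_{10}(t).$$

Equivalently, $\alpha_{ij}=\exp(\theta_1+i\theta_2+j\theta_3)$. The tangent space has dimension 3, and the mixed derivative in $\theta_2,\theta_3$ supplies the fourth direction, so $O_2=R^4$.

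Hence this quadratic constraint can be used to improve on $\hat A$ if $s>1/4$. If $s\le1/4$, Proposition 2.1 with $r=2$ shows that $\hat A$ is LAM already on neighborhoods of radius $cn^{-1/2}$. So the conclusion of Millar's LAM theorem holds here, although no point is radial and the tangent space has infinite codimension.

## 5. Complements.

**Complement 5.1: neighborhoods of radius $n^{-1/2}$ can miss the later steps.** In Example 4.1 take $z_i=i-1$, $k\ge4$, $\theta_0\equiv(0,0)$ and $s\le1/6$. One has

$$\alpha_1-2\alpha_2+\alpha_3=e^{\theta_1}(e^{\theta_2}-1)^2 .$$

On $D_2(n,c)$ this forces $\int\theta_2^2=O(n^{-1/2})$. Also $\|\theta_2\|\to0$ there, by the compactness argument in the proof of Theorem 2.1 below. Hence $\int|\theta_2|^3=o(n^{-1/2})$.

Now $\alpha(t)$ is within $C|\theta_2(t)|^3$ of the fixed space $O_2(0)$. So the estimate $\int_0^t\Pi_2(0,q_{\theta_0})\,d\hat A_n$ has bias $o(n^{-1/2})$ and normalized limit $X^2_{\theta_0}$, uniformly on $D_2(n,c)$. By Proposition 2.1, the LAM value on these neighborhoods is $E\,l(X^2_{\theta_0})$, however small $s$ is.

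This estimate is tailored to $\theta_0$. For non-critical $s$, Proposition 3.3 shows that no estimate has limit $X^2_\theta$ at every $\theta$. This is the reason for the wider neighborhoods in (2.5).

**Complement 5.2: what is not settled.** At a critical $s$, Theorem 2.1 lets the Hölder radius grow with $c$. We have not determined the exact risk for a fixed radius at those exponents. The estimate $\hat T_n$ uses $s$ and $K$, though not the radius, and adaptation to unknown $s$ is not considered.

## 6. Proofs.

**Proof of Proposition 3.1.** Choose $\kappa>0$ so that every coordinate of $q_\theta$ is at least $2\kappa$. Put $J(t)=I\{\min_iZ_i(t)\ge\kappa n\}$. By (2.2), the event $\Omega_n=\{J\equiv1\}$ has probability tending to one.

In the argument below, replace each coordinate of $w_j$ by its maximum with $\kappa$. This changes nothing on $\Omega_n$. All bounds are uniform in $w\in[\kappa,1]^k$. Write $\alpha=\alpha_{\theta_n}$ and $x_j=d\int_{I_j}\alpha$.

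*Step 1: two properties of $F$.* Near $\mu(K)$,

$$x-F(x,w)=\{I-\Pi_p(\vartheta(x),w)\}\{x-\mu(\vartheta(x))\}. \tag{6.1}$$

At $x=\mu(y)$ the second factor vanishes, and the first annihilates the range of $D\mu(y)$. Differentiating (6.1) therefore gives

$$D_xF(\mu(y),w)=\Pi_p(y,w),\qquad y\in K. \tag{6.2}$$

For $t\in I_j$ we have $|x_j-\alpha(t)|\le Cd^{-s}$. For large $n$ it follows that $|\vartheta(x_j)-\theta_n(t)|\le Cd^{-s}$. By Taylor's formula at $\vartheta(x_j)$, the vector $\alpha(t)-\mu(\vartheta(x_j))$ is within $Cd^{-s(p+1)}$ of the linear space $O_p(\vartheta(x_j))$. The same is true of its average over $I_j$. So (6.1) and (3.2) give

$$|F(x_j,w)-x_j|\le Cd^{-s(p+1)}=o(n^{-1/2}). \tag{6.3}$$

*Step 2: truncation.* Let $F_R(x,w)=\int_{|u|\le R}e^{\iota u\cdot x}\tilde F(u,w)\,du$. Since $F$ is smooth with compact support in $x$, $\tilde F$ decreases faster than any power of $|u|$. Since $R$ grows like a positive power of $n$,

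$$\sup_{x,w}\big(|F_R-F|+|D_xF_R-D_xF|\big)=o(n^{-1/2}). \tag{6.4}$$

*Step 3: the product.* Define the martingale $V$ by

$$dV_i=JZ_i^{-1}(dN_i-\alpha_iZ_i\,dt),\qquad V(0)=0.$$

On $\Omega_n$ it equals $\hat A_n-A_{\theta_n}$. Fix $j$ and $|u|\le R$. For $t\in I_j$ let

$$B_t=\iota\,d\,u\cdot\{V(t)-V(t_{j-1})\},$$

and let $\mathcal E$ solve $\mathcal E_t=1+\int_{t_{j-1}}^t\mathcal E_{v-}\,dB_v$. On $\Omega_n$, the exponential formula for processes of finite variation gives

$$\prod_{t\in I_j}\{1+\iota\,d\,u\cdot\Delta\hat A_n(t)\}=e^{\iota u\cdot x_j}\,\mathcal E_{t_j}. \tag{6.5}$$

The intensities are bounded, so $\mathcal E$ is square integrable. The predictable variation $\langle B,\bar B\rangle$ has density at most $Cd^2|u|^2/n$, and the integral of this bound over $I_j$ is $C|u|^2/R^2\le C$. Write $E_j$ for expectation given $\mathcal F_{n,t_{j-1}}$. The martingale isometry and Gronwall's inequality give

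$$E_j|\mathcal E_t-1|^2\le C|u|^2/R^2 .$$

The variable

$$\mathcal E_{t_j}-1-B_{t_j}=\int_{I_j}(\mathcal E_{v-}-1)\,dB_v$$

has conditional mean zero. A second use of the isometry bounds its conditional second moment by $C|u|^4/R^4$.

Multiply this variable by $e^{\iota u\cdot x_j}\tilde F(u,w_j)$, integrate over $|u|\le R$, and call the result $\zeta_j$. Since $w_j$ is known at time $t_{j-1}$, we have $E_j\zeta_j=0$. Minkowski's inequality gives $E_j|\zeta_j|^2\le CR^{-4}$. By (3.3) and (6.5), on $\Omega_n$,

$$\hat F_j=F_R(x_j,w_j)+d\,D_xF_R(x_j,w_j)\{V(t_j)-V(t_{j-1})\}+\zeta_j. \tag{6.6}$$

By Doob's inequality,

$$E\max_{j'\le d}\Big|d^{-1}\sum_{j\le j'}\zeta_j\Big|^2\le \frac{C}{dR^4}=\frac{Cd}{n^2}=o(n^{-1}). \tag{6.7}$$

*Step 4: the limit.* Let $\Gamma_n(t)=D_xF_R(x_j,w_j)$ for $t\in I_j$. This process is bounded and predictable. By (2.2), (6.2) and (6.4), it converges to $\Pi_p(\theta(t),q_\theta(t))$ uniformly in probability.

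Combining (6.3), (6.4), (6.6) and (6.7), we obtain, uniformly in $j$,

$$n^{1/2}(\hat T_n-A_{\theta_n})(t_j)=n^{1/2}\int_0^{t_j}\Gamma_n\,dV+o_P(1).$$

The martingale on the right has jumps of size $O(n^{-1/2})$. Its predictable covariation is

$$\int_0^t\Gamma_n\operatorname{diag}(nJ\alpha_i/Z_i)\,\Gamma_n^T\,dv,$$

which converges in probability to (2.4). By Rebolledo's theorem the martingale converges to $X^p_\theta$. The limit is continuous, so the linear interpolant at the $t_j$ has the same limit. Finally, $A_{\theta_n}$ differs from its own interpolant by $O(1/d)=o(n^{-1/2})$. ∎

**Proof of Theorem 2.1.** The lower bounds are given by Proposition 2.1 with $r=p$. For non-critical $s$, either $p=1$ or $2ps<1$, so the last assertion of that proposition applies.

For attainment, let $\theta_n\in D_p(n,c)$. This sequence lies in some $\mathcal C(s,L)$. Any uniform limit point has integrated intensity $A_{\theta_0}$, and so equals $\theta_0$, because $\mu$ is injective. Hence $\theta_n\to\theta_0$. Proposition 3.1 gives $\rho_n(\hat T_n,\theta_n)\to E\,l(X^p_{\theta_0})$. Choosing $\theta_n$ nearly to maximize the risk completes the proof. ∎

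**Proof of Corollary 2.1.** Step 4 of the proof of Proposition 3.1, with $\Gamma_n=I$, shows that $n^{1/2}(\hat A_n-A_{\theta_n})$ converges along the same sequences to the Gaussian martingale with covariance $\int_0^t\Sigma$. If $O_p=R^k$, this is $X^p_{\theta_0}$.

Otherwise the matrix

$$\Sigma-\Pi\Sigma\Pi^T=(I-\Pi)\Sigma(I-\Pi)^T$$

has positive trace at every time. Some coordinate $i$ of $X^p_{\theta_0}(1)$ then has strictly smaller variance than the corresponding coordinate of the Aalen limit. So $\hat A_n$ misses the bound for the loss $|x_i(1)|\wedge1$. ∎

**Proof of Proposition 3.2.** For each $c$, regularity gives convergence in the bounded Lipschitz distance, uniformly on $D_p(n,c)$. A diagonal argument gives the same on $D_p(n,c_n)$ for some $c_n\to\infty$.

Construct the mixtures of section 2 for this sequence. By (2.14) and (2.15), $n^{1/2}(T_n-\bar A_n(h))$ has the given limit law under $Q^n_h$, for every $h\in H_0$. The convolution theorem quoted in section 2 now applies. The assertion about $\hat T_n$ follows from Proposition 3.1. ∎

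**Proof of Proposition 3.3.** Put $\rho(\theta)=E\,l(X^p_\theta)$. By Proposition 3.1, $\rho_n(\hat T_n,\theta_n)\to\rho(\theta)$ whenever $\theta_n\to\theta$ in the compact space $\mathcal C(s,L)$. Hence $\rho$ is continuous, and $\rho_n(\hat T_n,\cdot)\to\rho$ uniformly.

Call $\theta_0$ *inner* if $[\theta_0]_s<L$ and its values lie in the interior of $K$. Inner points are dense, as one sees by contracting toward an interior point of $K$. If $\mathcal U$ is a neighborhood in $\mathcal C(s,L)$ of an inner point $\theta_0$, the last assertion of Proposition 2.1 gives

$$\liminf_n\inf_T\sup_{\theta\in\mathcal U}\rho_n(T,\theta)\ge\rho(\theta_0). \tag{6.8}$$

Together with the continuity of $\rho$, this proves the minimax assertion.

Now fix a sequence $T_n$. By (2.1) and Scheffé's lemma, $P^n_\theta$ is continuous in $\theta$ in total variation. Since $l$ is bounded and uniformly continuous, $\rho_n(T_n,\cdot)$ is continuous. The sets

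$$\mathcal K_j=\{\theta\in\mathcal C(s,L):\rho_n(T_n,\theta)\le\rho(\theta)-1/j\ \text{ for all }n\ge j\}$$

are therefore closed.

If $\mathcal K_j$ had interior, it would contain a neighborhood of an inner point $\theta_0$ on which $\rho\le\rho(\theta_0)+1/(2j)$. That contradicts (6.8). So each $\mathcal K_j$ is nowhere dense. Every $\theta$ with $\limsup_n\rho_n(T_n,\theta)<\rho(\theta)$ lies in some $\mathcal K_j$, which proves the last assertion. ∎

## References

Aalen, O.O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.* **6**, 701–726.

Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

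Gill, R.D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18**, 1501–1555.

Greenwood, P.E. and Wefelmeyer, W. (1990). Efficiency of estimators for partially specified filtered models. *Stoch. Proc. Appl.* **36**, 353–370.

Huffer, F.W. and McKeague, I.W. (1991). Weighted least squares estimation for Aalen's additive risk model. *J.A.S.A.* **86**, 114–129.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Th. Rel. Fields* **113**, 221–253.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. 35th Int. Conf. Machine Learning.*

Martinussen, T., Scheike, T.H. and Skovgaard, I.M. (2002). Efficient estimation of fixed and time-varying covariate effects in multiplicative intensity models. *Scand. J. Statist.* **29**, 57–74.

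Millar, P.W. (1988). Optimal estimation in the non-parametric multiplicative intensity model. Technical Report 173, Department of Statistics, University of California, Berkeley.

Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–938.

Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–1321.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Waterman, R.P. and Lindsay, B.G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83**, 1–13.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv preprint.
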